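# The Terminal Singularity in Dirichlet Boundary Control Problems of Parabolic Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parabolic boundary control problems whose terminal cost is not smoothing, as the time to go $\tau$ tends to zero. For control operators of order $\beta\in(\frac12,1)$ and control costs of quadratic type, the classical bound $\tau^{-\beta}$ on optimal controls and Riccati gains is improved to $\tau^{-1/2}\log(1/\tau)$. We then consider the heat equation in a smooth bounded domain, with unconstrained Dirichlet control on the whole boundary. In the linear quadratic problem with control weight $\alpha$ and terminal cost $|x|^2_{L^2}$, the norm of the optimal feedback is asymptotic to $(4\pi\alpha\tau)^{-1/2}\log^{1/4}(1/\tau)$. To leading order, the feedback reads the state only at distance $\sqrt{(2/\pi)\tau\log(1/\tau)}$ from the boundary. The same length gives the first term in the expansion of the value function, at Lipschitz states, for semilinear equations and possibly nonconvex integral terminal costs of quadratic growth.

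**Key words:** Dirichlet boundary control, non-smoothing terminal cost, Riccati operator, value function, boundary layer

**AMS Subject Classifications:** 49K20, 49N10, 49L20, 35K20

## 1 Introduction

This paper concerns the functional
$$J(t_0,x_0;\gamma)=\int_{t_0}^T L(t,x(t),\gamma(t))\,dt+\phi(x(T)),\tag{1.1}$$
where $x$ is the mild solution of
$$x'(t)+Ax(t)+F(x(t))=\mathcal B\gamma(t),\qquad x(t_0)=x_0,\qquad \mathcal B=A^\beta B.\tag{1.2}$$
The state and the control take values in real Hilbert spaces $X$ and $U$. The operator $-A$ generates an analytic semigroup, $F$ is Lipschitz, $B$ is bounded and $\frac12<\beta<1$. The heat equation with Dirichlet boundary control has this form for every $\beta\in(\frac34,1)$. We write $v(t_0,x_0)=\inf_\gamma J$ and $\tau=T-t_0$.

Since $\beta>\frac12$, a square integrable control need not produce a final state in $X$. Gozzi and Tessitore [8] deal with this by requiring $\phi$ to be locally Lipschitz for the weaker norm $|A^{\frac12-\beta}x|$. Their optimality conditions rest on the bound $|\gamma(t)|\le C(T-t)^{-\frac12+\varepsilon}$ for optimal controls. Smoothing hypotheses also appear in the linear theory of [4] and [6]. They exclude the basic cost $\phi(x)=|x|^2$.

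The linear quadratic problem without smoothing was solved by Lasiecka and Triggiani, see [9], [10], [11]. Its Riccati operator $P$ satisfies
$$\|\mathcal B^*P(T-\tau)\|\le C\tau^{-\beta},\tag{1.3}$$
which reads $\tau^{-\frac34-\varepsilon}$ for Dirichlet control. To our knowledge this has remained the best bound. The aim of this paper is to find the true size of the singularity and the mechanism behind it.

We first show that the exponent in (1.3) can always be lowered to $\frac12$, up to a logarithm. Solutions of the nonlinear Hamiltonian system, with a control cost of quadratic type and any terminal co-state in $X$, satisfy
$$|\gamma(t)|\le C\,\frac{\log\big(2+\frac1{T-t}\big)}{\sqrt{T-t}},\tag{1.4}$$
see Theorem 3.1. The Riccati gain obeys the same bound.

For the heat equation in a smooth bounded domain $\Omega$, controlled on all of $\Gamma=\partial\Omega$, we obtain exact asymptotics. They are governed by the length
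$$\rho=\sqrt{\tfrac2\pi\,\tau\log\tfrac1\tau}.$$
Let $L$ have quadratic growth in $\gamma$, and let $\phi(x)=\int_\Omega g(\xi,x(\xi))\,d\xi$, with $g$ of quadratic growth but not necessarily convex. For Lipschitz $x_0$, Theorem 5.1 gives
$$v(T-\tau,x_0)=\phi(x_0)-\rho\int_\Gamma\Big[g(\xi,x_0(\xi))-\min_{a\in\mathbb R}g(\xi,a)\Big]d\xi+o(\rho).\tag{1.5}$$
To leading order, almost optimal controls minimize $g$ pointwise up to depth $\rho$, leave the state unchanged beyond it, and cost nothing.

For the linear quadratic problem with control cost $\alpha|\gamma|^2$ and $\phi(x)=|x|^2$, Theorem 6.1 shows that the optimal feedback $K(\tau)=-\alpha^{-1}\mathcal B^*P(T-\tau)$ satisfies
$$\|K(\tau)\|\sim\frac{\log^{1/4}(1/\tau)}{\sqrt{4\pi\alpha\tau}}\qquad(\tau\to0)\tag{1.6}$$
in every such domain and in every dimension. Moreover the feedback concentrates on the surface at distance $\rho$ from $\Gamma$.

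Formulas (1.5) and (1.6) both come from Theorem 4.1. Roughly, it says that on the half-line, in unit time, controls of size $e^{\pi R^2/8}$ shape the state up to depth $R$ and no further. The decay of the heat kernel would suggest $\frac14$ in place of $\frac\pi8$. The proof uses the Kontorovich–Lebedev transform. Diagonalizing a truncated Laplace transform through a commuting differential operator is a classical idea, see [2] and [14]. A similar sharp front occurs for incomplete polynomials [13]. Exact controllability of the one-dimensional heat equation is a related but different subject, for which we refer to [3], [5], [7], [12].

The paper is organized as follows. In §2 we fix the assumptions and compare $\Omega$ with a half-cylinder. In §3 we prove (1.4). In §4 we treat the half-line. Formulas (1.5) and (1.6) are proved in §5 and §6.

## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of state and control spaces. Operator norms and $L^2$ norms in time are written $\|\cdot\|$. The positive constants $C,c$ never depend on $\tau$. We set
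$$\ell=\log(1/\tau),\qquad \omega(s)=s^{-1/2}\log(2+1/s).$$
We assume
$$\begin{array}{ll}(i)& -A\text{ generates an exponentially stable analytic semigroup on }X;\\ (ii)& B\in\mathcal L(U;X)\text{ and }\frac12<\beta<1;\\ (iii)&F:X\to X\text{ is Lipschitz continuous.}\end{array}\tag{2.1}$$
Let $b_s=A^\beta e^{-sA}B$. After complexification, $s\mapsto b_s^*$ is holomorphic in a sector $|\arg s|<\vartheta$, where $\|b^*_s\|\le C|s|^{-\beta}$.

For $\gamma\in L^2(t_0,T;U)$, the mild solution of (1.2) is the unique $x\in L^2(t_0,T;X)$ such that
$$x(t)=e^{-(t-t_0)A}x_0+\int_{t_0}^te^{-(t-t')A}f_1(t')\,dt'+\int_{t_0}^tb_{t-t'}\gamma(t')\,dt'\tag{2.2}$$
with $f_1=-F(x)$. The inequalities of Young and Gronwall give
$$\|x\|\le C\big(\sqrt\tau(1+|x_0|)+\|\gamma\|\big).\tag{2.3}$$
Co-states have the form
$$p(t)=e^{-(T-t)A^*}p_T+\int_t^Te^{-(t'-t)A^*}f_2(t')\,dt'.\tag{2.4}$$

We often reverse time, setting $u(s)=\gamma(T-s)$ and
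$$\Lambda_\tau u=\int_0^\tau b_su(s)\,ds.$$
The integral converges for the norm $|A^{-1/2}\cdot|$. A control is *admissible* if $\Lambda_\tau u\in X$, that is, if $x(T)\in X$. The infimum defining $v$ is taken over these controls. On this domain $\Lambda_\tau$ is closed and densely defined, and $(\Lambda_\tau^*q)(s)=b_s^*q$ for $q\in D(\Lambda^*_\tau)$.

For any closed, densely defined operator $\Lambda$, let $\mathcal R=(I+\alpha^{-1}\Lambda\Lambda^*)^{-1}$. Orthogonal projection onto the graph $\{(\sqrt\alpha u,\Lambda u)\}$ gives
$$\min_u\big\{\alpha\|u\|^2+|y+\Lambda u|^2\big\}=\langle\mathcal Ry,y\rangle.\tag{2.5}$$
The minimizer is $u=-\alpha^{-1}\Lambda^*\mathcal Ry$, and it satisfies $y+\Lambda u=\mathcal Ry$.

The linear quadratic problem is the case
$$F=0,\qquad L=|Qx|^2+\alpha|\gamma|^2,\qquad\phi(x)=|Gx|^2,\tag{2.6}$$
with $Q,G$ bounded and $\alpha>0$. We recall the following result from [10] and [11, Chapter 1].

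**Proposition 2.1** *Assume (2.1), (2.6) and that $G\Lambda_T$ is closable, and define $Gx(T)$ through the closure. Then for each $(t_0,x_0)$ there is a unique optimal control, which is continuous on $[t_0,T)$. The optimal cost is $\langle P(t_0)x_0,x_0\rangle$, with $P$ uniformly bounded. The function $p=Px$ satisfies (2.4) with $p_T=G^*Gx(T)$ and $f_2=Q^*Qx$, and $\gamma=-\alpha^{-1}\mathcal B^*p$ on $[t_0,T)$.*

By the *Dirichlet case* we mean the following setting, see [1]. The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$ boundary $\Gamma$. The spaces are $X=L^2(\Omega)$ and $U=L^2(\Gamma)$. The operator $-A$ is the Dirichlet Laplacian, and $\mathcal B=A\mathbf D$, where $\mathbf D$ is harmonic extension. Thus $x=\gamma$ on $\Gamma$. We write $d$ for the distance from $\Gamma$ and $\Delta_\Gamma$ for the Laplace–Beltrami operator, which is zero if $n=1$.

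Let $A_1=-\partial_r^2$ on $L^2(0,\infty)$, with Dirichlet condition, and let
$$h_s(r)=\frac{r}{2\sqrt\pi\,s^{3/2}}\,e^{-r^2/4s}.$$
Then $|h_s|=Cs^{-3/4}$ and $|rh_s|=Cs^{-1/4}$. On $X_0=L^2((0,\infty)\times\Gamma)$ we define
$$A_0=A_1-\Delta_\Gamma,\qquad b_s^0\psi=h_s\,e^{s\Delta_\Gamma}\psi,\qquad\Lambda^0_\tau u=\int_0^\tau b^0_su(s)\,ds,$$
the last operator again on its maximal domain.

In a collar $\Omega_0=\{d<r_0\}$ we use normal coordinates $(r,\xi)$. The volume element is $\mathcal J\,dr\,d\xi$, with $\mathcal J=1$ on $\Gamma$. Identifying $x|_{\Omega_0}$ with $\mathcal J^{1/2}x$, we embed both $X$ and $X_0$ isometrically in $\mathcal X=X_0\oplus L^2(\Omega\setminus\Omega_0)$. Each of the two semigroups is extended by zero on the orthogonal complement of its space.

**Proposition 2.2** *In the Dirichlet case, $\Lambda_\tau$ and $\Lambda^0_\tau$ have the same domain. For $\tau\le1$ and $q\in X_0$,*
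$$|\Lambda_\tau u-\Lambda_\tau^0u|+|r\Lambda^0_\tau u|\le C\tau^{1/4}\|u\|,\tag{2.7}$$
$$|e^{-\tau A}q-e^{-\tau A_0}q|\le C\big(|rq|+\sqrt\tau\,|q|\big).\tag{2.8}$$

**Proof:** Let $\varphi\in C_c^\infty([0,r_0))$ equal $1$ near $0$. Let $\mathcal EY=\mathcal J^{-1/2}\varphi(r)Y$, a function on $\Omega$. In $\mathcal X$ we have $|Y-\mathcal EY|\le C|rY|$. Moreover
$$\Delta\mathcal E-\mathcal E(\partial_r^2+\Delta_\Gamma)=rD_2+D_1,$$
where $D_2$ is tangential of order two and $D_1$ has order one. Their coefficients are smooth and supported in the collar.

Let $Y$ solve $Y_t=Y_{rr}+\Delta_\Gamma Y$. Let $y$ solve the heat equation in $\Omega$ with the initial and boundary values of $\mathcal EY$. Then $y-\mathcal EY$ has zero data and source $(rD_2+D_1)Y$. The energy estimate for sources in $L^2(0,\tau;H^{-1}(\Omega))$ yields
$$|y(\tau)-\mathcal EY(\tau)|^2\le C\int_0^\tau\big(|Y|^2+|r\nabla_\Gamma Y|^2\big)dt.\tag{2.9}$$

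First take $Y(0)=0$ and a boundary value $\gamma\in C_c^\infty((0,\tau)\times\Gamma)$. Expand in eigenfunctions of $-\Delta_\Gamma$, with eigenvalues $\lambda$, and take Fourier transforms in time. The transform of $e^{-t/\tau}Y$ is $e^{-\kappa r}$ times that of $e^{-t/\tau}\gamma$, where $\operatorname{Re}\kappa\ge(\tau^{-1}+\lambda)^{1/2}$. Since
$$\int_0^\infty(1+\lambda r^2)|e^{-\kappa r}|^2dr\le C\sqrt\tau,$$
the right-hand side of (2.9) is at most $C\sqrt\tau\|\gamma\|^2$. Also $|r\Lambda^0_\tau u|\le C\int_0^\tau s^{-1/4}|u|\,ds\le C\tau^{1/4}\|u\|$. Both input maps are continuous from $L^2$ into distributions, so these estimates extend to all $u\in L^2$. This proves (2.7) and the equality of the domains.

Next take $Y=e^{-tA_0}q$. Then $\frac d{dt}|rY|^2+2|r\nabla Y|^2=2|Y|^2\le2|q|^2$, and (2.8) follows from (2.9). ∎

## 3 Bounds for Extremals

Let $x$ and $\gamma$ be square integrable and let $p$ be continuous. We call $(x,\gamma,p)$ an *extremal of size $M$* if (2.2) and (2.4) hold and, almost everywhere,
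$$\begin{array}{c}|f_1|\le M(1+|x|),\qquad|f_2|\le M(1+|x|+|p|),\\[2pt] M^{-1}(1+|\gamma|)\le1+|\mathcal B^*p|\le M(1+|\gamma|),\qquad|x_0|+|p_T|+\|\gamma\|\le M.\end{array}\tag{3.1}$$

**Theorem 3.1** *Assume (2.1). For each $M$ there is $C$ such that every extremal of size $M$, on any interval $[t_0,T]\subset[0,T]$, satisfies $|\gamma(t)|\le C\omega(T-t)$ for a.e. $t$.*

The proof uses a consequence of two classical facts on polynomials.

**Lemma 3.2** *Let $0<s\le T$. Let $f$ be a Hilbert space valued function, holomorphic in $\{|\arg\zeta|<\vartheta,\ 0<|\zeta|<2s\}$, with $|f(\zeta)|\le H/|\zeta|$. Then*
$$|f(s)|\le C\omega(s)\big(\|f\|_{L^2(s/2,s)}+sH\big),$$
*where $C$ depends only on $\vartheta$ and $T$.*

**Proof:** By Bernstein's approximation theorem, there is a polynomial $\Pi$ of degree at most $k$ with $|f-\Pi|\le Ce^{-ck}H/s$ on $[s/2,s]$. Expansion in Legendre polynomials gives
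$$|\Pi(s)|\le(k+1)(2/s)^{1/2}\|\Pi\|_{L^2(s/2,s)}.\tag{3.2}$$
Hence $|f(s)|\le C(k+1)\big(s^{-1/2}\|f\|_{L^2(s/2,s)}+e^{-ck}H/s\big)$. Take for $k$ the integer part of a large multiple of $\log(2+1/s)$. ∎

In particular,
$$|b_s^*q|\le C\omega(s)\big(\|b_\cdot^*q\|_{L^2(0,s)}+|q|\big),\tag{3.3}$$
and the same holds for $b_s^0$.

**Proof of Theorem 3.1:** We have $\mathcal B^*p(t)=b^*_{T-t}p_T+w(t)$, where
$$w(t)=\int_t^Tb^*_{t'-t}f_2(t')\,dt'.$$
By the inequalities of Young and Gronwall, $\|x\|$ and $\sup|p|$ are bounded, and $\|w\|\le C\tau^{1-\beta}$. By (3.1), $\|\mathcal B^*p\|$ is bounded. So $\|b_\cdot^*p_T\|_{L^2(0,\tau)}\le C$, and (3.3) gives $|b_s^*p_T|\le C\omega(s)$ for $s\le\tau$.

Let $\mathcal I$ be the integral operator on $(t_0,T)$ with kernel $|t-t'|^{1-2\beta}$. Since
$$|x(t)|\le C+C\int_{t_0}^t(t-t')^{-\beta}|\gamma(t')|\,dt',$$
we get $|w|\le C+C\mathcal I|\gamma|$. Writing $\tilde\omega(t)=\omega(T-t)$, we obtain
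$$|\gamma|\le C\tilde\omega+C\mathcal I|\gamma|.\tag{3.4}$$

We have $\omega(s')\le C\omega(s)$ for $s'\ge s/2$, and $\int_0^s\omega\le Cs\,\omega(s)$. Splitting the integral at $s'=s/2$ therefore gives $\mathcal I\tilde\omega\le C\tau^{2-2\beta}\tilde\omega$. By Young's inequality, some power of $\mathcal I$ maps $L^2$ into $L^\infty$. The theorem follows by iterating (3.4) finitely many times. For later use we record that
$$\|w\|\le C\tau^{1-\beta},\qquad|w|\le C+C\tau^{2-2\beta}\tilde\omega.\tag{3.5}$$
∎

**Corollary 3.3** *Assume (2.1).*

*(i) Under the hypotheses of Proposition 2.1, $\|\mathcal B^*P(T-\tau)\|\le C\omega(\tau)$.*

*(ii) Let $F$ be Gâteaux differentiable and let $\phi\in C^1(X)$. Let $L$, $D_xL$ and $D_\gamma L$ be continuous, with $|D_xL|\le C(1+|x|)$ and $c|\gamma|-C\le|D_\gamma L|\le C(1+|\gamma|)$. Then each optimal control satisfies (1.4) a.e., with some constant.*

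**Proof:** (i) For $|x_0|\le1$, Proposition 2.1 provides an extremal of fixed size. By continuity of $\gamma$, Theorem 3.1 applies at $t=t_0$.

(ii) Perturb the optimal control by a bounded function vanishing near $T$. This preserves admissibility. By dominated convergence and Gronwall's inequality, the difference quotients of the states converge uniformly on $[t_0,T]$ to the solution of the linearized equation. The first variation of $J$ then gives $D_\gamma L=-\mathcal B^*p$, where $p$ solves (2.4) with $p_T=D\phi(x(T))$ and $f_2=D_xL-DF(x)^*p$. So (3.1) holds for some $M$. ∎

**Remark 3.4** The logarithm in Theorem 3.1 is optimal. Take $A=I+A_1$, $U=\mathbb R$ and $b_s=e^{-s}h_s$. There is a polynomial $\Pi$ of degree $k$ with $\|\Pi\|_{L^2(1/2,1)}=1$ and $\Pi(\frac12)\ge k$, since the endpoint inequality (3.2) is attained. Its coefficients are at most $C^k$. Now
$$\langle h_s,h_{s'}\rangle=\frac{(s+s')^{-3/2}}{2\sqrt\pi},\qquad\big|\partial_s^jh_s|_{s=1}\big|\le C^{j+1}j!.$$
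So a linear combination $q$ of these derivatives satisfies
$$\langle h_s,q\rangle=(1+s)^{-3/2}\,\Pi\big(\tfrac1{1+s}\big),\qquad|q|\le C^k.$$
Let $k=\lfloor c\ell\rfloor$ with $c$ small, and $p_T(r)=q(r/\sqrt\tau)$. Then $|p_T|\le1$ and $\langle h_{\tau s},p_T\rangle=\tau^{-1/2}\langle h_s,q\rangle$. With $x_0=0$, $f_1=f_2=0$ and $\gamma=-\mathcal B^*p$, we obtain extremals of fixed size for which $|\gamma(T-\tau)|\ge c\,\omega(\tau)$.

## 4 The Depth of Control

In this section the domain is the half-line and the horizon is $1$. We set
$$\Lambda u=\int_0^1h_su(s)\,ds,\qquad k_a^\theta(r)=\frac{e^{-(r-a)^2/4\theta}-e^{-(r+a)^2/4\theta}}{\sqrt{4\pi\theta}}.$$
Thus $\langle k_a^\theta,q\rangle=(e^{-\theta A_1}q)(a)$.

**Theorem 4.1** *Let $R\ge4$, $E=e^{\pi R^2/8}$ and $\theta\in[\frac12,2]$. The following statements hold with an absolute constant $C$.*

*(i) For $1\le a\le R-2$ there is $u_a\in L^\infty(0,1)$, depending continuously on $a$, such that*
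$$\|u_a\|_{L^\infty}\le Ce^{-R/2}E,\qquad|\Lambda u_a-k_a^\theta|\le C\Big(\frac1a+\frac1{R-a}\Big).$$

*(ii) If $u\in L^2(0,1)$ and $\Lambda u\in L^2(0,\infty)$, then for every $r\ge R+1$*
$$|(\Lambda u)(r)|\le Ce^{-\sqrt R\,(r-R)/3}\big(|\Lambda u|+E^{-1}\|u\|\big).$$

We use the variable $z=r^2/4$ and the space $\mathcal H=L^2(dz/z)=L^2(2\,dr/r)$. The substitution $\sigma=1/s$ gives
$$(\Lambda u)(r)=\frac r{2\sqrt\pi}\int_1^\infty e^{-z\sigma}\sigma^{-1/2}u(1/\sigma)\,d\sigma.\tag{4.1}$$
The Macdonald function
$$K_{i\nu}(z)=\int_0^\infty e^{-z\cosh\eta}\cos\nu\eta\,d\eta\tag{4.2}$$
satisfies $\mathcal DK_{i\nu}=\nu^2K_{i\nu}$, where
$$\mathcal D=-(z\partial_z)^2+z^2=-\tfrac14(r\partial_r)^2+\tfrac1{16}r^4.$$
Let $N(\nu)=\pi^{-1}\sqrt{2\nu\sinh\pi\nu}$. The Kontorovich–Lebedev theorem, see [15], states that the transform
$$\hat f(\nu)=N(\nu)\int_0^\infty K_{i\nu}(z)f(z)\,\frac{dz}z$$
is unitary from $\mathcal H$ onto $L^2(0,\infty)$, with inverse $f=\int_0^\infty N\hat fK_{i\nu}\,d\nu$. Finally, write (4.2) as an integral over $\mathbb R$ and shift the path by $i(\frac\pi2-\varepsilon)$. This gives
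$$|K_{i\nu}(z)|\le e^{-(\pi/2-\varepsilon)\nu}K_0(z\sin\varepsilon),\qquad0<\varepsilon\le\tfrac\pi2.\tag{4.3}$$

**Proof of Theorem 4.1:** (i) Fix a smooth function $\zeta$ which equals $0$ on $(0,\frac14)$ and $1$ on $(\frac12,\infty)$. Put
$$f(r)=\frac{r^2+R^2}r\,\zeta(r/a)\,k_a^\theta(r).$$
This function is supported in $r\ge a/4$. Together with its first two derivatives, it is bounded by $CR^2a^{-1}e^{-c(r-a)^2}$. Therefore
$$|f|_{\mathcal H}\le CR^2,\qquad\big|(\mathcal D-a^4/16)f\big|_{\mathcal H}\le CR^2a^{3/2}.$$

Let $\nu_1=(R-1)^2/4$ and $f^\flat=\int_0^{\nu_1}N\hat fK_{i\nu}\,d\nu$. Integration by parts gives $\widehat{\mathcal Df}=\nu^2\hat f$. For $\nu\ge\nu_1$ we have $\nu^2-a^4/16\ge cR^3(R-a)$. Hence
$$|f-f^\flat|_{\mathcal H}\le\frac{C\sqrt R}{R-a}.$$
Set $y=rf^\flat/(r^2+R^2)$. Since $r^3(r^2+R^2)^{-2}\le1/R$, we get
$$|y-k_a^\theta|\le R^{-1/2}|f-f^\flat|_{\mathcal H}+Ce^{-ca^2}\le C\Big(\frac1{R-a}+\frac1a\Big).$$

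It remains to reach $y$. By (4.2), $f^\flat=\int_0^\infty e^{-z\cosh\eta}W(\eta)\,d\eta$, where
$$W(\eta)=\int_0^{\nu_1}N\hat f\cos\nu\eta\,d\nu,\qquad\sup|W|\le CR^4e^{\pi\nu_1/2}\le Ce^{-R/2}E.$$
Dividing a Laplace transform by $z+R^2/4$ amounts to a convolution. So $y=\frac r4\int_1^\infty e^{-z\sigma}V(\sigma)\,d\sigma$, with
$$V(\sigma)=\int_1^\sigma e^{-R^2(\sigma-\sigma')/4}\,\frac{W(\operatorname{arcosh}\sigma')}{\sqrt{\sigma'^2-1}}\,d\sigma',\qquad|V(\sigma)|\le\frac C\sigma\sup|W|.$$
By (4.1), the control $u_a(s)=\frac{\sqrt\pi}2s^{-1/2}V(1/s)$ has the required properties.

(ii) Let $y=\Lambda u$ and $f=ry$. Put $W(\eta)=\sigma^{-1/2}u(1/\sigma)$ with $\sigma=\cosh\eta$, so that $\|u\|^2=\int_0^\infty W^2\tanh\eta\,d\eta$. Let $\tilde W(\nu)=\int_0^\infty W\sin\nu\eta\,d\eta$. We use $|\sin\nu\eta|\le\nu\eta$ for $\eta<1$ and Plancherel's theorem for $\eta>1$, and find
$$\|(1+\nu)^{-2}\tilde W\|_{L^2(0,\infty)}\le C\|u\|.\tag{4.4}$$
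For $u\in C_c^\infty(0,1)$, an integration by parts in (4.1) gives
$$f=\frac2{\sqrt\pi}\int_0^\infty e^{-z\cosh\eta}W'(\eta)\,d\eta=\frac4{\pi^{3/2}}\int_0^\infty\nu\tilde W(\nu)K_{i\nu}(z)\,d\nu.\tag{4.5}$$
By (4.3) and (4.4), the first and last members agree for every $u\in L^2$. Since $\nu\tilde W/N\in L^2$, it follows that $N\hat f=4\pi^{-3/2}\nu\tilde W$.

The Schwarz inequality gives $|y(r)|\le Ce^{-r^2/4}\|u\|$ for $r\ge1$. Using this for $r>2R$, we obtain
$$|f|_{\mathcal H}\le C\sqrt R\,|y|+CE^{-1}\|u\|.$$
Split the last integral in (4.5) at $\nu_0=R^2/4$, noting that $e^{\pi\nu_0/2}=E$. Below $\nu_0$ we use $\|\hat f\|_{L^2}=|f|_{\mathcal H}$, and above $\nu_0$ we use (4.4). With (4.3) and $\varepsilon=R^{-1/2}$, this yields
$$|f(r)|\le CR^6e^{\varepsilon\nu_0}K_0(z\sin\varepsilon)\big(|y|+E^{-1}\|u\|\big).$$
If $r\ge R+1$, then $z-\nu_0\ge z/R$. Hence
$$z\sin\varepsilon-\varepsilon\nu_0\ge\varepsilon\Big(z-\nu_0-\frac z{6R}\Big)\ge\frac5{12}\sqrt R\,(r-R).$$
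Since $K_0(t)\le Ce^{-t}$ for $t\ge1$ and $R^6\le Ce^{\sqrt R/12}$, the claim follows. ∎

Applied to each coordinate, statement (ii) extends to controls with values in a Hilbert space.

## 5 The Value Function

We consider the Dirichlet case, with $F$ Lipschitz on $X$ and $\phi(x)=\int_\Omega g(\xi,x(\xi))\,d\xi$. For some $m\ge2$ we assume
$$\begin{array}{ll}(i)&L\text{ is Borel and }\ c|\gamma|^m-C\le L(t,x,\gamma)\le C(1+|x|^2+|\gamma|^m);\\ (ii)&g\in C(\overline\Omega\times\mathbb R)\ \text{ and }\ g(\xi,a)\ge ca^2-C;\\ (iii)&|g(\xi,a)-g(\xi,a')|\le C(1+|a|+|a'|)|a-a'|.\end{array}\tag{5.1}$$
Let $g_*(\xi)=\min_ag(\xi,a)$, a continuous function. We put
$$R=\sqrt{\frac{4\ell}{\pi m}},\qquad\rho=R\sqrt\tau,\qquad\text{so that}\quad E=e^{\pi R^2/8}=\tau^{-1/(2m)}.\tag{5.2}$$

**Theorem 5.1** *Assume (5.1), and let $x_0$ be Lipschitz continuous on $\overline\Omega$. Then (1.5) holds as $\tau\to0$, with $\rho$ given by (5.2). Moreover, every family of admissible controls with $J(T-\tau,x_0;\gamma)\le v(T-\tau,x_0)+o(\rho)$ satisfies*
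$$\int_{\{d<\rho\}}\big[g(\xi,x(T))-g_*\big]d\xi+\int_{\{d>\rho\}}(x(T)-x_0)^2d\xi+\int_{T-\tau}^T|\gamma|^mdt=o(\rho).\tag{5.3}$$

**Proof:** We divide the proof into three steps. Let $\Omega'=\{d<\rho+\sqrt\tau\}$ and $\Omega''=\Omega\setminus\Omega'$.

**Step I** We estimate the final state outside the layer. Take any admissible control of finite cost, and set
$$Y=\Lambda_\tau^0u,\qquad S=\int_0^\tau|u|^mds,\qquad\Sigma^2=|Y|^2+S+\sqrt\tau.$$
In Steps I and II, the terms $o(1)$ are uniform with respect to the control. By the inequalities of Hölder and Young,
$$\|u\|^2\le\tau+S\le\Sigma^2,\qquad\tau^{-1/2}E^{-2}\|u\|^2\le(\sqrt\tau)^{1-2/m}S^{2/m}\le\Sigma^2.\tag{5.4}$$
Regard $Y$ as a function on $\Omega_0$, extended by zero to $\Omega$. By (2.3) and (2.7),
$$x(T)=x_0+Y+e_1+e_2,\qquad e_1=e^{-\tau A}x_0-x_0,\qquad|e_2|\le C\tau^{1/4}\Sigma.\tag{5.5}$$
The representation of $e^{-\tau A}$ by killed Brownian motion gives $|e_1(\xi)|\le C(\sqrt\tau+e^{-cd(\xi)^2/\tau})$. Hence $\int_\Omega(|e_1(\xi)|+e_1(\xi)^2)\,d\xi\le C\sqrt\tau$.

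By scaling, $Y(\sqrt\tau r,\cdot)=(\Lambda\tilde u)(r)$, where $\tilde u(s)=e^{\tau s\Delta_\Gamma}u(\tau s)$. So Theorem 4.1 (ii) and (5.4) give
$$|Y(\sqrt\tau r,\cdot)|_U\le Ce^{-\sqrt R(r-R)/3}\,\tau^{-1/4}\Sigma,\qquad r\ge R+1.\tag{5.6}$$
Write $\delta=x(T)-x_0$. Since $\tau^{1/4}=o(\sqrt\rho)$, we conclude that
$$\int_{\Omega''}\big(|\delta(\xi)|+\delta(\xi)^2\big)d\xi\le C\tau^{1/4}\Sigma+o(1)\Sigma^2\le o(1)(\rho+\Sigma^2).\tag{5.7}$$
By (5.1)(iii), the integral $\int_{\Omega''}|g(\xi,x(T))-g(\xi,x_0)|\,d\xi$ obeys the same bound.

**Step II** We prove the lower bound. Let
$$Z=\int_{\Omega'}[g(\xi,x(T))-g_*]\,d\xi\ge0.$$
By (5.1)(ii), $\int_{\Omega'}x(T)^2d\xi\le C(Z+\rho)$. Then (5.5) and (5.6) give $|Y|^2\le C(Z+\rho)+o(1)\Sigma^2$. Thus $\Sigma^2\le C(Z+S+\rho)$ for small $\tau$. By Step I,
$$J\ge cS-C\tau+Z+\int_{\Omega'}g_*\,d\xi+\int_{\Omega''}g(\xi,x_0)\,d\xi-o(1)(\rho+Z+S).$$
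Consequently
$$J\ge\phi(x_0)-\rho\int_\Gamma[g(\xi,x_0)-g_*]\,d\xi+c(S+Z)-o(\rho).\tag{5.8}$$

**Step III** We prove the upper bound. Fix $\varepsilon>0$. There is a finite linear combination $\psi$ of eigenfunctions of $\Delta_\Gamma$ such that
$$\int_\Gamma g(\xi,x_0+\psi)\,d\xi<\int_\Gamma g_*\,d\xi+\varepsilon.$$
Indeed, a step function has this property, and the left-hand side is continuous in $\psi\in L^2(\Gamma)$.

Take $\theta=1$ in Theorem 4.1 (i), and let $\bar u=\int_1^{R-2}u_a\,da$. The function $\int_1^{R-2}k_a^1\,da$ is at bounded $L^2$ distance from $\mathbf 1_{(0,R)}$. Therefore
$$\|\bar u\|_{L^\infty}\le CE,\qquad|\Lambda\bar u-\mathbf 1_{(0,R)}|\le C\log R.$$
We choose $u(s)=\bar u(s/\tau)e^{-s\Delta_\Gamma}\psi$. Then $S\le C\tau E^m=C\sqrt\tau$, and by (2.3) the running cost is $O(\sqrt\tau)$. Moreover $Y=(\Lambda\bar u)(r/\sqrt\tau)\,\psi$. Hence
$$\Sigma^2=O(\rho),\qquad\int_{\Omega'}(x(T)-x_0-\psi)^2d\xi\le C\sqrt\tau\log^2R=o(\rho).$$
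Using (5.1)(iii) and the Schwarz inequality on $\Omega'$, and (5.7) on $\Omega''$, we get
$$J=\phi(x_0)-\rho\int_\Gamma[g(\xi,x_0)-g(\xi,x_0+\psi)]\,d\xi+o(\rho).$$
As $\varepsilon$ is arbitrary, this and (5.8) prove (1.5).

For almost optimal controls, (5.8) now gives $S+Z=o(\rho)$. By (5.1)(ii), the integral of $\delta^2$ over $\Omega'\cap\{d>\rho\}$ is at most $C(Z+\sqrt\tau)$. Together with (5.7), this proves (5.3). ∎

## 6 The Feedback Law

We now take problem (2.6) in the Dirichlet case, with $G=I$ and any bounded $Q$. Let $R$ and $\rho$ be given by (5.2) with $m=2$. By Proposition 2.1, the operator
$$K(\tau)=-\alpha^{-1}\mathcal B^*P(T-\tau)\in\mathcal L(X;U)$$
maps $x_0$ to the initial value of the optimal control.

**Theorem 6.1** *Let $\chi\in C^\infty([0,\infty))$ be constant near infinity, and let $\varepsilon>0$. Then, for small $\tau$,*
$$\Big\|\,4\pi\alpha\tau\,K(\tau)\,\chi(d/\rho)\,K(\tau)^*-\chi(1)\sqrt\ell\;e^{2\tau\Delta_\Gamma}\Big\|\le C\ell^{\,\varepsilon}.\tag{6.1}$$
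*In particular (1.6) holds, and for every $\delta>0$*
$$\big\|K(\tau)\mathbf 1_{\{|d-\rho|>\delta\rho\}}\big\|=o\big(\|K(\tau)\|\big).\tag{6.2}$$

We begin with a consequence of Theorem 4.1.

**Lemma 6.2** *Let $R'\ge4$, $E'=e^{\pi R'^2/8}$ and $\theta\in[\frac12,2]$. Let $\mu$ be a measurable function on $(0,1)$ with $e^{-R'/2}E'^2\le\mu\le E'^2$, and let $\mathcal R=(I+\Lambda\mu\Lambda^*)^{-1}$. Then, with an absolute constant,*
$$\int_0^\infty\Big|\langle(I-\mathcal R)k^\theta_a,k^\theta_a\rangle-\frac{\mathbf 1_{(0,R')}(a)}{\sqrt{8\pi\theta}}\Big|\,da\le C.$$

**Proof:** We have $|k_a^\theta|^2=(8\pi\theta)^{-1/2}(1-e^{-a^2/2\theta})$ and $0\le\mathcal R\le I$, so the integrand is bounded. By (2.5),
$$\langle\mathcal Rk,k\rangle=\min_u\Big\{|k-\Lambda u|^2+\int_0^1\frac{u^2}\mu\,ds\Big\}.$$
For $1\le a\le R'-2$, the choice $u=u_a$ gives
$$\langle\mathcal Rk_a^\theta,k^\theta_a\rangle\le C\big(a^{-2}+(R'-a)^{-2}+e^{-R'/2}\big).$$
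For $a\ge R'+1$, Theorem 4.1 (ii) and the Gaussian decay of $k_a^\theta$ give
$$|\langle k_a^\theta,\Lambda u\rangle|\le Ce^{-c(a-R')}\big(|\Lambda u|+\|u\|/E'\big).$$
Therefore
$$\langle(I-\mathcal R)k_a^\theta,k_a^\theta\rangle=\max_u\Big\{2\langle k_a^\theta,\Lambda u\rangle-|\Lambda u|^2-\int_0^1\frac{u^2}\mu\,ds\Big\}\le Ce^{-2c(a-R')}.$$
It remains to integrate in $a$. ∎

**Proof of Theorem 6.1:** By Corollary 3.3, $\|K(\tau)\|\le C\omega(\tau)$. So an error $O(\tau^c\omega(\tau))$ in $K(\tau)$ does not affect (6.1). We proceed in four steps.

**Step I** We reduce to $Q=0$. Let $|x_0|\le1$. In reversed time, the Euler equation says that $q=x(T)$ belongs to $D(\Lambda^*_\tau)$ and $\alpha u=-\Lambda_\tau^*q-w$, where $w$ satisfies (3.5). Let $\tilde u,\tilde q$ be the differences between $u,q$ and the corresponding objects for $Q=0$. Then
$$\tilde q=\Lambda_\tau\tilde u,\qquad\alpha\tilde u=-\Lambda^*_\tau\tilde q-w,\qquad\text{so}\quad\alpha\|\tilde u\|^2+|\tilde q|^2\le\|w\|\,\|\tilde u\|.$$
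Hence $\|\Lambda_\tau^*\tilde q\|+|\tilde q|\le C\tau^{1-\beta}$. By (3.3) and (3.5), $|\tilde u(\tau)|\le C\tau^{1-\beta}\omega(\tau)$.

**Step II** We reduce to the half-cylinder. Let $\mathcal R_\tau$ and $\mathcal R^0_\tau$ be associated with $\Lambda_\tau$ and $\Lambda^0_\tau$ as in (2.5), both maps taking values in $\mathcal X$. Put $\Phi=\mathcal R_\tau b_\tau$ and $\Phi_0=\mathcal R_\tau^0b_\tau^0$. Then $K(\tau)^*=-\alpha^{-1}e^{-\tau A}\Phi$.

By (2.7), the gap between the graphs of the two input maps is $O(\tau^{1/4})$. So the orthogonal projections onto these graphs differ by $O(\tau^{1/4})$. For $y\in\mathcal X$, the two minimizers in (2.5) thus satisfy $\|u-u^0\|\le C\tau^{1/4}|y|$. They are given by
$$u(s)=-\alpha^{-1}b_s^*\mathcal R_\tau y,\qquad u^0(s)=-\alpha^{-1}b_s^{0*}\mathcal R^0_\tau y.$$
Lemma 3.2, applied to $u-u^0$ at $s=\tau$, yields $\|\Phi-\Phi_0\|\le C\tau^{1/4}\omega(\tau)$.

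For $\psi\in U$ and $q=\Phi_0\psi$ we have $|q|^2+\alpha^{-1}\|\Lambda_\tau^{0*}q\|^2=\langle\psi,b_\tau^{0*}q\rangle$. By (3.3),
$$|q|^2+\alpha^{-1}\|\Lambda_\tau^{0*}q\|^2=\langle\mathcal R^0_\tau b^0_\tau\psi,b^0_\tau\psi\rangle\le C\omega(\tau)^2|\psi|^2.\tag{6.3}$$
Since $q=b^0_\tau\psi-\alpha^{-1}\Lambda_\tau^0\Lambda_\tau^{0*}q$, estimate (2.7) gives $|rq|\le C\tau^{1/4}\omega(\tau)|\psi|$. By (2.8), we may now replace $K(\tau)^*$ by $-\alpha^{-1}e^{-\tau A_0}\Phi_0$, and $d$ by $r$.

**Step III** We obtain (6.1) in integrated form. The operator to be estimated is now diagonal in an eigenbasis of $-\Delta_\Gamma$. Fix an eigenvalue $\lambda$. The constants below do not depend on it.

For horizons $t\in[\tau/2,2\tau]$, let $\mathcal R^\lambda_t$ be the component of $\mathcal R_t^0$ on this mode, acting in $L^2(0,\infty)$. Let $b^\lambda_t=e^{-\lambda t}h_t$ and define
$$\Theta(t)=\int_0^\infty\chi(a/\rho)\,\langle(I-\mathcal R^\lambda_t)k_a^\tau,k_a^\tau\rangle\,da.$$
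The quadratic form of $(\mathcal R_t^\lambda)^{-1}$ is $|q|^2+\alpha^{-1}\int_0^t\langle b_s^\lambda,q\rangle^2ds$. These forms have a common domain and differ by bounded forms. Hence
$$\partial_t\langle\mathcal R_t^\lambda k,k\rangle=-\alpha^{-1}\langle\mathcal R^\lambda_tb^\lambda_t,k\rangle^2.$$
By Fubini's theorem,
$$\Theta'(t)=\alpha^{-1}\int_0^\infty\chi(a/\rho)\,\big(e^{-\tau A_1}\mathcal R_t^\lambda b_t^\lambda\big)(a)^2\,da.\tag{6.4}$$
So the diagonal entry of $K\chi K^*$ is $\alpha^{-1}e^{-2\lambda\tau}\Theta'(\tau)$. We have to prove that
$$e^{-2\lambda\tau}\,\big|4\pi\tau\,\Theta'(\tau)-\chi(1)\sqrt\ell\,\big|\le C\ell^{\,\varepsilon}.\tag{6.5}$$

Let $(S_tq)(r)=t^{-1/4}q(r/\sqrt t)$, a unitary map, and let $\mu_t(s)=\alpha^{-1}t^{-1/2}e^{-2\lambda ts}$. By scaling,
$$\mathcal R_t^\lambda=S_t(I+\Lambda\mu_t\Lambda^*)^{-1}S_t^{-1},\qquad b_t^\lambda=t^{-3/4}e^{-\lambda t}S_th_1,\qquad k^\tau_{a\sqrt t}=t^{-1/4}S_tk_a^{\tau/t}.\tag{6.6}$$
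Define $R'$ by $e^{\pi R'^2/4}=\alpha^{-1}t^{-1/2}$, so that $R'=R+O(1/R)$. If $\lambda\tau\le R/10$, then Lemma 6.2 applies to $\mu_t$ with $\theta=\tau/t$. It gives
$$\Theta(t)=\Theta_0(t)+O(1),\qquad\Theta_0(t)=\frac R{\sqrt{8\pi}}\int_0^{\sqrt{t/\tau}}\chi(a)\,da.\tag{6.7}$$
Since $R=\sqrt{2\ell/\pi}$, we have $4\pi\tau\,\Theta_0'(\tau)=\chi(1)\sqrt\ell$.

**Step IV** We show that (6.7) may be differentiated. Let $q_t=(I+\Lambda\mu_t\Lambda^*)^{-1}h_1$. By (6.4) and (6.6),
$$\Theta'(t)=\frac{\mu_t(1)}t\int_0^\infty\chi(r\sqrt t/\rho)\,\big(e^{-(\tau/t)A_1}q_t\big)(r)^2\,dr.\tag{6.8}$$
On the fixed domain $D(\Lambda^*)$, consider the scalar products
$$\mathfrak a_t(q,q')=\langle q,q'\rangle+\int_0^1\mu_t\,\Lambda^*q\;\Lambda^*q'\,ds,$$
with norms $|\cdot|_t$. They depend smoothly on $t$, and $\mathfrak a_t(q_t,\cdot)=\langle h_1,\cdot\rangle$. We have $|\tau^j\partial_t^j\mu_t|\le C_j(1+\lambda\tau)^j\mu_t$. Differentiating the equation for $q_t$ and arguing by induction, we get
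$$|\tau^j\partial_t^jq_t|_t\le C_j(1+\lambda\tau)^j|q_t|_t.$$
Moreover, by (6.3) with horizon $t$,
$$\mu_t(1)|q_t|_t^2=\alpha^{-1}t\,\langle\mathcal R^\lambda_tb^\lambda_t,b_t^\lambda\rangle\le C\ell^2.$$
The functions $\tau^j\partial_t^j\chi(r\sqrt t/\rho)$ and the operators $\tau^j\partial_t^je^{-(\tau/t)A_1}$ are uniformly bounded. So (6.8) yields, for all $\lambda$,
$$\tau^j|\Theta^{(j)}(t)|\le C_j(1+\lambda\tau)^j\ell^2,\qquad j\ge1.\tag{6.9}$$

If $\lambda\tau>R/10$, then (6.5) follows from (6.9) with $j=1$. Otherwise let $f(\sigma)=(\Theta-\Theta_0)(\tau\sigma)$ on $[\frac12,2]$. We use the interpolation inequality
$$\|f'\|_\infty\le C_j\big(\|f\|_\infty+\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}\big).$$
By (6.7), (6.9) and $\tau^j|\Theta_0^{(j)}|\le C_jR$, it gives $|f'(1)|\le C_j(1+\lambda\tau)\ell^{2/j}$. Choosing $j\ge2/\varepsilon$ proves (6.5), and hence (6.1).

Since $\|e^{2\tau\Delta_\Gamma}\|=1$, the choice $\chi=1$ gives (1.6). For (6.2), take $\chi\ge0$ with $\chi(1)=0$ and $\chi=1$ outside $(1-\delta,1+\delta)$. ∎

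**Remark 6.3** By (1.6), the gain $\|\mathcal B^*P(\cdot)\|$ of this problem belongs to $L^q(0,T)$ exactly when $q<2$. Estimate (1.3) gives only $q<\frac43$. In particular, the bound in Corollary 3.3 (i) cannot be replaced by $C\tau^{-1/2}$.
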